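# Listing Every Regularization Path in Continuous DAG Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-following methods for ℓ₁-penalized DAG learning trace one branch of stationary points and give no information about the branches they miss. We ask whether all branches can be found at a cost proportional to their number. For the exactly constrained NOTEARS and DAGMA problems, the answer is yes: all local minima at a given penalty, and all affine segments of all branches, can be listed with polynomial delay. Continuation alone cannot do this, because for generic data with $d$ variables and $n\ge d$ samples the stationary solution graph has at least $d!/2^{d-1}$ connected components. We link the components by a pivot operation built from Lasso fits. We also determine how many local minima there can be. A local minimum is determined by its out-degree sequence, and the largest possible number of local minima is $\Theta(\min\{n,d\})^d$. For fixed $n$, this replaces the factorial in the known bound on the number of path segments by a single exponential.

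## 1 Introduction

**Continuous DAG Learning.** NOTEARS [Zheng et al., 2018] and DAGMA [Bello et al., 2022] estimate a directed acyclic graph (DAG) by minimizing an ℓ₁-penalized least-squares loss under a smooth acyclicity constraint. The problem is nonconvex. The estimate therefore depends both on the penalty $\lambda$ and on which local minimum the solver finds.

**Stationary Solution Graph.** Li et al. [2026] study the dependence on $\lambda$. They show that stationary points move along affine segments, and their algorithm DAG-flow follows these segments exactly, with a warm restart when the branch breaks off. They bound the number of transition points on all branches together by an expression containing $d!$, and they note that a run need not cover all branches. This raises a question: *can the whole stationary solution graph be computed in time proportional to its size?* A positive answer would certify global optimality at every $\lambda$ and show whether an edge that persists on one branch persists on the others.

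**Technical Challenges.** A branch can begin far from every existing branch, with no kink elsewhere to announce it. Random restarts do not solve the problem: we give an instance with $d$ local minima in which the best one arises from just one of $d!$ fitting orders. Backtracking over edges faces an NP-complete subproblem. Finally, Lasso supports are not monotone. A new candidate parent can evict old ones, so known methods for listing maximal acyclic subgraphs do not apply directly.

**Our Contributions.** Our main result lists the entire stationary solution graph with polynomial time between consecutive segments (Theorem 6.1). It rests on two connectivity theorems. At a fixed penalty, $d^2$ pivots per point make the set of stationary points strongly connected (Theorem 4.2). Across penalties, $4d^4$ pivots per segment suffice to reach every segment from the zero solution (Theorem 5.1). We also find the worst-case number of local minima up to a constant in the base of the exponential (Theorem 3.2), and we show that the graph is generically highly disconnected (Theorem 3.3). Proofs are in the appendix.

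### 1.1 Related Work

**Local and global solutions.** Wei et al. [2020] characterize local minima through KKT conditions and give a local search. Deng et al. [2023] search for better local minima by swapping nodes in a topological order. Neither method claims to find them all. Exact methods find a global minimizer by search over subsets [Xiang and Kim, 2013] or by integer programming [Manzour et al., 2019]. Without a penalty, the local minima are the minimal I-maps of a Gaussian, which correspond to the vertices of a generalized permutohedron [Mohammadi et al., 2018]. That structure uses the symmetry of conditional independence, which Lasso selection lacks. We know of no earlier output-polynomial listing algorithm for the penalized problem, even at one value of $\lambda$.

**Ideas we build on.** The sweep in Section 2 is the acyclic selection procedure of Scanagatta et al. [2015], applied to Lasso scores. Listing solutions by traversing a connected graph of solutions is a standard strategy. Schwikowski and Speckenmeyer [2002] use it for minimal feedback arc sets, a special case of our setting (Remark 4.3). Conte et al. [2022] prove connectivity by lengthening a prefix shared with a target solution. Our pivots need not lengthen that prefix, and we use a lexicographic vector of losses instead. Theorem 3.1 extends the classical fact that an acyclic orientation of a fixed graph is determined by its out-degrees.

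## 2 Preliminaries

**DAG Models.** Let $\mathbf X\in\mathbb R^{n\times d}$ with $d\ge2$, and let $\Sigma=\mathbf X^\top\mathbf X/n$. NOTEARS and DAGMA have the same objective and feasible set, so both are the problem

$$\min_{\mathbf W\text{ acyclic}}\ \sum_{j=1}^d f_j(\mathbf W_{:j}),\qquad f_j(w)=\frac1{2n}\|\mathbf X_{:j}-\mathbf Xw\|_2^2+\lambda\|w\|_1. \tag{1}$$

The graph of $\mathbf W$ has an edge $i\to j$ when $\mathbf W_{ij}\ne0$. For a DAG $G$, let $\mathrm{pa}_G(j)$ be the set of parents of $j$. Let $\mathrm{nd}_G(j)$ be the set of nodes $i\ne j$ that are not descendants of $j$. We use the same notation for matrices. A *sinks-first order* lists every node after all its descendants.

**Assumption 2.1.** For every $\lambda>0$, node $j$ and set $S\not\ni j$, the function $f_j$ has a unique minimizer $\beta_j(S;\lambda)$ among vectors supported in $S$.

We assume this throughout. It holds if $\Sigma\succ0$. It also holds almost surely, for any $n$, if $\mathbf X$ has a density [Tibshirani, 2013].

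Write $c_{ij}(w)=\Sigma_{ij}-(\Sigma w)_i$. A vector $w$ supported in $S$ equals $\beta_j(S;\lambda)$ exactly when

$$c_{ij}(w)=\lambda\operatorname{sign}(w_i)\ \text{ if }w_i\ne0,\qquad |c_{ij}(w)|\le\lambda\ \text{ for all }i\in S. \tag{2}$$

**Definition 2.2 (Stationary Solution Graph).** An acyclic $\mathbf W$ is *stationary* at $\lambda$ if $\mathbf W_{:j}=\beta_j(\mathrm{nd}_{\mathbf W}(j);\lambda)$ for every $j$. The *stationary solution graph* $\Gamma$ is the set of all such pairs $(\mathbf W,\lambda)$ with $\lambda>0$.

By (2), this is the directional stationarity used by Li et al. [2026]. The stationary points are exactly the local minimizers of (1) [cf. Wei et al., 2020]. Indeed, a feasible matrix near $\mathbf W$ contains all edges of $\mathbf W$, so its column $j$ is supported in $\mathrm{nd}_{\mathbf W}(j)$. Conversely, replacing column $j$ by any vector supported there preserves acyclicity.

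**Segments.** A *column pattern* $(j,s)$ consists of a node $j$ and a vector $s\in\{0,\pm1\}^d$ with $s_j=0$, whose support $B$ has $\Sigma_{BB}$ invertible. Its *line* $w^{j,s}(\lambda)$ vanishes outside $B$ and satisfies

$$w^{j,s}_B(\lambda)=\Sigma_{BB}^{-1}(\Sigma_{Bj}-\lambda s_B).$$

Its *active margins* are $s_iw_i^{j,s}(\lambda)$ for $i\in B$. Its *inactive margins* are $\lambda\pm c_{ij}(w^{j,s}(\lambda))$ for $i\notin B\cup\{j\}$. All margins are affine in $\lambda$.

The signs of every Lasso solution form a column pattern (Lemma A.1). For $S\supseteq B$, condition (2) gives

$$\operatorname{sign}\beta_j(S;\lambda)=s\iff\text{active margins are}>0\text{ and inactive margins with }i\in S\text{ are}\ge0, \tag{3}$$

and in that case $\beta_j(S;\lambda)=w^{j,s}(\lambda)$.

A *segment* is the set of all points of $\Gamma$ with a given sign matrix, and we identify it with that sign matrix. By (3), it is an affine arc over an interval of penalties. The interval may be a single point, and either end may be open. The segments partition $\Gamma$.

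**Definition 2.3 (Critical Value).** A number $\mu>0$ is *critical* for a column pattern if it is a root of one of its margins that is not identically zero. It is critical for a segment if it is critical for one of its columns. Let $\mathcal C$ be the finite set of critical values of all column patterns.

A segment has at most $2d^2$ critical values. They include roots of the margins of edges that acyclicity forbids. Nothing need happen to the segment at these values, but they are where we will detect new branches.

**Sweeps.** Start from $\mathbf U=0$. To *fit* node $k$ is to set $\mathbf U_{:k}\leftarrow\beta_k(\mathrm{nd}_{\mathbf U}(k);\lambda)$. A *sweep* fits every node once, in any order.

**Lemma 2.4 (Sweeps).** *Every sweep returns a stationary point. Every stationary point is returned by the sweep in any of its sinks-first orders.*

## 3 Size and Shape of the Stationary Solution Graph

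Stationary points at the same penalty can have different skeletons. Nevertheless, $d$ integers identify each of them.

**Theorem 3.1 (Out-degree Rigidity).** *Let $\mathbf W$ and $\mathbf W'$ be stationary at the same $\lambda$. If no node has larger out-degree in $\mathbf W'$ than in $\mathbf W$, then $\mathbf W'=\mathbf W$.*

**Theorem 3.2 (Number of Stationary Points).** *Let $r=\min\{n,d\}\ge2$.*

1. *At each $\lambda$, at most $\binom{m+d-1}{d-1}$ stationary points have $m$ or fewer edges.*
2. *At each $\lambda$ there are at most $(e(r+1))^{d-1}$ stationary points. The graph $\Gamma$ has at most $(2d)^{r+2}(e(r+1))^{d-1}$ segments.*
3. *For some $\lambda$ and almost every $\mathbf X$ in a nonempty open set, there are at least $(r/4)^d$ stationary points.*

In particular, only $2^{O(d)}$ local minima have $O(d)$ edges, whatever the data. The bound of Li et al. [2026, Theorem 6.1] contains $d!$ even for fixed $n$, whereas part 2 is then $2^{O(d)}$.

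The next result shows how little of $\Gamma$ is reachable by continuous motion.

**Theorem 3.3 (Fragmentation).** *Suppose that $n\ge d$ and $\mathbf X$ has a density. Almost surely, each connected component of $\Gamma$ contains at most $2^{d-1}$ points at each $\lambda$, and $\Gamma$ has at least $d!/2^{d-1}$ components.*

## 4 Pivoting at a Fixed Penalty

A pivot is a sweep whose order is guided by a given DAG. It rebuilds as much of that DAG as it can while leaving node $i$ without parents, and then fits node $j$.

**Definition 4.1 (Pivot).** Let $G$ be a DAG and let $i,j$ be nodes, possibly equal. The *pivot* $\mathrm{Piv}_\lambda(G;i,j)$ is the output of the following sweep.

1. While some unfitted $k\notin\{i,j\}$ has $\operatorname{supp}\beta_k(\mathrm{nd}_{\mathbf U}(k);\lambda)=\mathrm{pa}_G(k)$, fit the smallest such $k$.
2. Fit $j$.
3. Fit the remaining nodes in increasing order.

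A pivot solves at most $d^2$ Lasso problems. By Lemma 2.4, its output is stationary at $\lambda$ for every $G$. A pivot of a matrix or segment means a pivot of its graph.

**Theorem 4.2 (Pivot Connectivity).** *At each $\lambda>0$, every stationary point can be reached from every other by a sequence of pivots.*

This gives a certificate of completeness. A nonempty list of local minima contains all of them if and only if it is closed under pivots.

**Remark 4.3.** Theorems 3.1 and 4.2 hold whenever each $f_j$ is a differentiable convex function plus a sum of finite convex functions of single coordinates, provided Assumption 2.1 holds (see Appendix A). This includes penalized logistic losses. If $\mathbf A$ is the adjacency matrix of a digraph and $f_j(w)=\|w-\mathbf A_{:j}\|_2^2$, the stationary points are its maximal acyclic subgraphs.

## 5 Pivoting across Penalties

Theorem 4.2 does not yet give the whole graph efficiently. The set $\mathcal C$ can be exponentially large, and listing the stationary points afresh at each critical value would revisit long segments many times. We show that each segment needs to be examined only at its own critical values.

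Fix a cutoff $a\ge0$, and call a segment *visible* if it contains a point with $\lambda\ge a$. For $a=0$, every segment is visible. Choose $\varepsilon>0$ so that distinct elements of $\mathcal C\cup\{0,a\}$ are more than $2\varepsilon$ apart.

The *neighbors* of a segment with graph $G$ are the sign matrices of

$$\mathrm{Piv}_\lambda(G;i,j),\qquad \lambda\in\{\mu,\mu-\varepsilon\}\cap[a,\infty),$$

where $i,j$ range over all nodes and $\mu$ ranges over the critical values of that segment. There are at most $4d^4$ neighbors, and all are visible segments.

**Theorem 5.1 (Complete Coverage).** *Every visible segment can be reached from the segment $\mathbf W=0$ by repeatedly passing to a neighbor.*

To reach a segment that begins at $\mu$, the proof builds a sequence of pivots along which $\mu$ stays critical. Every pivot in the sequence is then a step to a neighbor.

## 6 Algorithmic Overview

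**Listing scheme.** Keep a queue and a dictionary of sign matrices, both initialized with the zero matrix. Remove a segment from the queue and output it, together with its lines and its interval from (3). Compute its neighbors, and add the new ones to the queue and the dictionary. Stop when the queue is empty. At a fixed $\lambda$, start instead from any sweep and use the $d^2$ pivots at $\lambda$.

In complexity statements, $\Sigma$, $\lambda$ and $a$ are given as rationals in binary. *Polynomial delay* means that the time before the first output, between outputs, and after the last output is polynomial in the input length.

**Theorem 6.1 (Polynomial Delay).** *For NOTEARS and DAGMA, each of the following can be listed exactly, without repetition and with polynomial delay:*

1. *all local minimizers at a given $\lambda>0$;*
2. *all segments of $\Gamma$ that meet $\lambda\ge a$, for a given $a\ge0$.*

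*The algorithms solve $O(d^4)$ and $O(d^6)$ Lasso problems per output, respectively.*

Global minimizers are stationary, and the objective is quadratic in $\lambda$ on each segment. Taking a lower envelope therefore gives the globally optimal regularization path, in time polynomial in the input length and the number of visible segments.

The list also contains every acyclic solution of GOLEM [Ng et al., 2020].

**Proposition 6.2 (Acyclic GOLEM Solutions).** *Let $\mathbf W$ be an acyclic stationary point of*

$$\tfrac d2\log\|\mathbf X-\mathbf{XW}\|_F^2-\log|\det(\mathbf I-\mathbf W)|+\lambda_1\|\mathbf W\|_1+\lambda_2\big(\operatorname{tr}e^{\mathbf W\odot\mathbf W}-d\big)$$

*with $\lambda_1>0$. Then $(\mathbf W,\lambda)\in\Gamma$ for $\lambda=\lambda_1\|\mathbf X-\mathbf{XW}\|_F^2/(nd)$.*

**Limits of simpler approaches.** Random sweeps cannot replace pivots, and basic summaries of the list are hard to compute from the input alone.

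**Proposition 6.3 (Obstructions).** *The following hold at a fixed $\lambda$, with $\Sigma\succ0$.*

1. *For every $d$, some instance has exactly $d$ stationary points, and only one of the $d!$ sweep orders returns its global minimizer.*
2. *Counting stationary points is #P-hard.*
3. *Deciding whether a given edge occurs in some stationary point is NP-complete.*

## 7 Discussion

Although the stationary solution graph can have super-exponentially many components, the cost of finding all of it is polynomial per segment. For problem (1), global optimization can therefore be hard only when local minima are numerous.

**Limitations & Future Directions.** The output is often exponentially large, and we report no experiments. Memory grows with the output, and we do not know whether polynomial space suffices with the same delay. We have no polynomial bound on the number of pivots between two stationary points. Stationary points of GOLEM that contain cycles are not covered.

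## A Lasso Facts and Proof of Lemma 2.4

We omit $\lambda$ from $\beta_j$ when it is fixed.

**Lemma A.1.** *Let $w=\beta_j(S)$ and $B=\operatorname{supp}w$.*

- **(F1)** *If $B\subseteq T\subseteq S$, then $\beta_j(T)=w$.*
- **(F2)** *The columns of $\mathbf X_{:B}$ are linearly independent.*
- **(F3)** *Suppose $u_j=0$ and $f_j(u)<f_j(w)$. Then some $i\in\operatorname{supp}u$ satisfies $f_j(\beta_j(T))<f_j(w)$ for every $T\supseteq B\cup\{i\}$ with $j\notin T$.*

*Proof.* For (F1), $w$ is feasible for $T$ and optimal over the larger set $S$.

For (F2), suppose that $\mathbf Xv=0$ with $v\ne0$ supported in $B$. Then $f_j(w+tv)$ is affine in $t$ near zero, contradicting unique minimality.

For (F3), convexity makes the directional derivative of $f_j$ at $w$ along $u-w$ negative. This derivative is the sum of the directional derivatives along the vectors $(u_i-w_i)e_i$. The terms with $i\in B$ are nonnegative, because $w$ is optimal on $B$. Hence some $i\in\operatorname{supp}u\setminus B$ gives a descent direction, and $w$ is not optimal on any $T\supseteq B\cup\{i\}$. ∎

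The proofs of (F1) and (F3) apply to all scores in Remark 4.3. They are the only properties of the score used for Lemma 2.4 and Theorems 3.1 and 4.2.

For a DAG $G$ and a node set $A$, let $G_A$ have the same nodes as $G$ and only the edges that enter $A$. If $A$ is the set of nodes before $j$ in a sinks-first order of $G$, then every edge on a directed path from $j$ enters $A$. Therefore

$$\mathrm{nd}_{G_A}(j)=\mathrm{nd}_G(j). \tag{4}$$

*Proof of Lemma 2.4.* Each fit preserves acyclicity and only adds edges. The final set $\mathrm{nd}_{\mathbf U}(k)$ is thus contained in the set on which $k$ was fitted. It contains the parents of $k$ by acyclicity, so (F1) gives stationarity.

Conversely, sweep in a sinks-first order of a stationary $\mathbf W$. If the columns fitted before $j$ agree with $\mathbf W$, then by (4) node $j$ is fitted on $\mathrm{nd}_{\mathbf W}(j)$. It therefore receives the column $\mathbf W_{:j}$. ∎

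## B Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Let $v_1,\dots,v_d$ be a sinks-first order of $\mathbf W$. Suppose that the two matrices agree in columns $v_1,\dots,v_{t-1}$.

In $\mathbf W$, every edge leaving one of $v_1,\dots,v_t$ enters one of $v_1,\dots,v_{t-1}$. These edges therefore also belong to $\mathbf W'$. By the out-degree hypothesis, $v_1,\dots,v_t$ have no further outgoing edges in $\mathbf W'$. So $v_t$ has the same descendants in both graphs, and Definition 2.2 gives $\mathbf W'_{:v_t}=\mathbf W_{:v_t}$. Induction on $t$ finishes the proof. ∎

*Proof of Theorem 3.2.* **Part 1.** Two out-degree vectors that agree in their first $d-1$ entries are comparable. By Theorem 3.1, those entries determine the stationary point. There are $\binom{m+d-1}{d-1}$ nonnegative integer vectors of length $d-1$ with sum at most $m$.

**Part 2.** By (F2), every node has at most $r$ parents, and some node has none. Part 1 with $m=r(d-1)$ gives the bound

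$$\binom{(r+1)(d-1)}{d-1}\le(e(r+1))^{d-1}.$$

Each node has at most $(2d-1)^r$ column patterns, each with at most $2(d-1)$ margins. Hence $2|\mathcal C|+1\le(2d)^{r+2}$.

Call the components of $(0,\infty)\setminus\mathcal C$ *gaps*. Every margin has constant sign on each gap. By (3), the interval of any segment is a union of gaps and critical values. Every segment therefore occurs at one of $2|\mathcal C|+1$ fixed penalties, which proves the second bound.

**Part 3.** Split the nodes into $\lfloor d/r\rfloor$ clusters of size $r$ and one, possibly empty, of size $q=d\bmod r$. Since $n\ge2$, we can assign unit vectors $u_b\in\mathbb R^n$ to the clusters so that $|\langle u_b,u_{b'}\rangle|\le\gamma$ for $b\ne b'$, where $0\le\gamma<1$. Fix $\lambda\in(\gamma,1)$.

For $\rho\in(\lambda,1)$, represent cluster $b$ by unit vectors $x_k$ with pairwise inner products $\rho$, one of which is $u_b$. This is possible because the cluster has at most $n$ nodes. Set $\mathbf X_{:k}=\sqrt n\,x_k$.

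Order each cluster arbitrarily. Give a node with $t\ge1$ predecessors in its cluster an edge from each of them, with weight

$$\frac{\rho-\lambda}{1+(t-1)\rho}>0.$$

The equalities in (2) then hold, and the other members of the cluster are descendants of that node. As $\rho\to1$, the residual $x_j-\sum_k\mathbf W_{kj}x_k$ of a node in cluster $b$ tends to $\lambda u_b$ if $t\ge1$, and to $u_b$ if $t=0$. So for $\rho$ near $1$, we have $|c_{ij}(\mathbf W_{:j})|<\lambda$ for every $i$ in another cluster.

This gives $(r!)^{\lfloor d/r\rfloor}q!$ stationary points. Their active Gram matrices are invertible and all relevant margins are strictly positive, so they persist under small perturbations of $\mathbf X$. Finally, $k!\ge(k/e)^k$ and $(q/r)^q\ge e^{-r/e}\ge e^{-d/e}$ give

$$(r!)^{\lfloor d/r\rfloor}q!\ \ge\ (r/e)^d(q/r)^q\ \ge\ \big(r\,e^{-1-1/e}\big)^d\ \ge\ (r/4)^d.\qquad∎$$

## C Proof of Theorem 3.3

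*Proof.* **Generic ties.** Let $(j,s)$ be a column pattern with support $B$, let $i\notin B\cup\{j\}$, and let $\tau=\pm1$. Call $(j,s,i,\tau)$ a *tie at $\mu$* if $c_{ij}(w^{j,s}(\mu))=\tau\mu$. When the denominator below is nonzero, this means

$$\mu=\frac{\Sigma_{ij}-\Sigma_{iB}\Sigma_{BB}^{-1}\Sigma_{Bj}}{\tau-\Sigma_{iB}\Sigma_{BB}^{-1}s_B}. \tag{5}$$

At $\Sigma=\mathbf I+E$, with $E$ symmetric and zero on the diagonal, the right side expands as

$$\tau E_{ij}+E_{ij}\sum_{k\in B}s_kE_{ik}-\tau\sum_{k\in B}E_{ik}E_{kj}+O(\|E\|^3).$$

The linear term determines $\tau$ and $\{i,j\}$. The quadratic terms containing $E_{ij}$ determine $s$, and also determine $i$ if $B\ne\emptyset$. The rational functions (5) are therefore distinct, except for the *mirror pairs* $(j,0,i,\tau)$ and $(i,0,j,\tau)$.

Since $n\ge d$, a nonzero polynomial in $\Sigma$ is a nonzero polynomial in $\mathbf X$. Almost surely, then, $\Sigma\succ0$ and all numerators and denominators in (5) are nonzero. Moreover, at each $\mu$ there is at most one tie or one mirror pair.

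**Local structure.** Fix $(\mathbf W,\mu)\in\Gamma$. Near this point, $\Gamma$ consists of finitely many arcs leaving it upward ($\lambda>\mu$) or downward ($\lambda<\mu$). Each arc contains the signed edges of $\mathbf W$. By continuity, any further signed edge on it comes from a tie at $\mu$ of a column of $\mathbf W$. The two edges of a mirror pair form a cycle, so each arc has at most one further edge.

We use two observations.

- By Theorem 3.1, an arc with a further edge and an arc without one cannot leave on the same side.
- If the further edge $i\to j$ enters a source of $\mathbf W$, its active margin is $(\mu-\lambda)/\Sigma_{ii}$. Such an arc leaves downward.

It follows that at most one arc leaves upward, and it has the same sources as $\mathbf W$. At most two arcs leave downward, and neither has more sources than $\mathbf W$. If there are two, they come from a mirror pair, and each has one source fewer.

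**Counting.** The local description shows that components of $\Gamma$ are arcwise connected. On a simple path in $\Gamma$, the function $\lambda$ has no interior local minimum, since that would require two upward arcs. Hence any finitely many points of a component can be reached by downward paths from a common point.

Along a downward path, the number of sources never increases, and it drops at each bifurcation. It stays between $1$ and $d$, so the path meets at most $d-1$ bifurcations. A component therefore has at most $2^{d-1}$ points at any one penalty.

Every least-squares coefficient of a node on a set of other nodes is a positive multiple of a numerator in (5), and so is nonzero. For small $\lambda$, every $\beta_j(S;\lambda)$ thus has support $S$. The $d!$ sweeps then return $d!$ distinct complete DAGs, which require at least $d!/2^{d-1}$ components. ∎

## D Proof of Theorem 4.2

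Fix a stationary point $\mathbf W^*$ at $\lambda$ and one of its sinks-first orders.

**Lemma D.1 (Prefix Preservation).** *Let $A$ be the set of nodes before $j$ in this order, and let $S=\mathrm{nd}_{\mathbf W^*}(j)$. Let $G$ be any DAG with $\mathrm{pa}_G(k)=\mathrm{pa}_{\mathbf W^*}(k)$ for all $k\in A$, and let $i\notin A$. Then $\mathbf U=\mathrm{Piv}_\lambda(G;i,j)$ satisfies:*

1. *$\mathbf U_{:k}=\mathbf W^*_{:k}$ for all $k\in A$;*
2. *$\mathbf U_{:j}=\beta_j(T)$ for a set $T$ with $\mathrm{pa}_G(j)\subseteq T\subseteq S$, and $i\in T$ if $i\ne j$.*

*Proof.* Let $K$ be the set of nodes fitted in step 1 of the pivot. At the end of that step, the graph is $G_K$.

We claim that $A\subseteq K$. Otherwise, let $k$ be the first node of $A\setminus K$ in the order, and let $A'\subseteq K$ be the set of nodes before it. Since $G_{A'}\subseteq G_K\subseteq G$, identity (4) for $\mathbf W^*$ gives

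$$\mathrm{pa}_{\mathbf W^*}(k)=\mathrm{pa}_G(k)\subseteq\mathrm{nd}_{G_K}(k)\subseteq\mathrm{nd}_{G_{A'}}(k)=\mathrm{nd}_{\mathbf W^*}(k).$$

By (F1), $\beta_k(\mathrm{nd}_{G_K}(k))=\mathbf W^*_{:k}$, which has support $\mathrm{pa}_G(k)$. As $k\notin\{i,j\}$, step 1 could not have stopped. This proves the claim.

For $k\in A$, both $\mathbf U_{:k}$ and $\mathbf W^*_{:k}$ are Lasso solutions with support $\mathrm{pa}_G(k)$. By (F1), both equal $\beta_k(\mathrm{pa}_G(k))$.

Node $j$ is fitted on $T=\mathrm{nd}_{G_K}(j)$. From $G_A\subseteq G_K\subseteq G$ and (4), we get $\mathrm{pa}_G(j)\subseteq T\subseteq S$. If $i\ne j$, then $i\in T$ because no edge of $G_K$ enters $i$. ∎

*Proof of Theorem 4.2.* Let $\mathbf W\ne\mathbf W^*$ be stationary at $\lambda$. Let $j$ be the first node in the order at which their columns differ, and define $A$ and $S$ as in Lemma D.1.

The matrices agree on $A$, so (4) gives $\mathrm{pa}_{\mathbf W}(j)\subseteq\mathrm{nd}_{\mathbf W}(j)\subseteq S$. Since $\mathbf W^*_{:j}$ is the unique minimizer on $S$, we have $f_j(\mathbf W^*_{:j})<f_j(\mathbf W_{:j})$.

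Apply (F3) with $w=\mathbf W_{:j}$ and $u=\mathbf W^*_{:j}$. The resulting node $i$ is a parent of $j$ in $\mathbf W^*$, so it comes after $j$ in the order. In particular, $i\notin A\cup\{j\}$. Call $\mathbf U=\mathrm{Piv}_\lambda(\mathbf W;i,j)$ the *guided pivot* of $\mathbf W$.

By Lemma D.1 and (F3), $\mathbf U$ agrees with $\mathbf W$ on $A$, and $f_j(\mathbf U_{:j})<f_j(\mathbf W_{:j})$. The vector of column losses, read in the fixed order, has strictly decreased lexicographically. There are at most $d!$ stationary points by Lemma 2.4, so repeated guided pivots must reach $\mathbf W^*$. ∎

## E Proof of Theorem 5.1

*Proof.* Recall that the interval of a segment is a union of gaps and critical values. For large $\lambda$ every Lasso solution is zero, so only the zero segment occurs in the top gap.

We use downward induction over the values $\mu\in\mathcal C$ with $\mu\ge a$. Assume that all segments occurring at $\mu+\varepsilon$ are reachable. It suffices to reach every $\mathbf W^*$ that is stationary at some $\lambda\in\{\mu,\mu-\varepsilon\}$ with $\lambda\ge a$. This covers $\mu$ itself and, if $\mu>a$, the gap below it.

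Put $J=[\mu-\varepsilon,\mu+\varepsilon]$. If $\mu$ is not critical for a column pattern, each of its margins has constant sign (positive, negative or zero) on $J$. So if $\mu$ is not critical for the segment of $\mathbf W^*$, then (3) shows that this segment occurs at $\mu+\varepsilon$, and we are done.

Otherwise, fix a sinks-first order of $\mathbf W^*$. Let $j$ be the first node for whose column $\mu$ is critical, and let $A$ be the set of earlier nodes. Define

$$S=\mathrm{nd}_{\mathbf W^*}(j),\qquad w^0=\beta_j(S;\mu),\qquad B_0=\operatorname{supp}w^0.$$

**Step 1: a criticality claim.** *Let $B_0\subseteq T\subseteq S$, let $\lambda'\in J$, and let $t=\operatorname{sign}\beta_j(T;\lambda')$. Then $B_0\subseteq\operatorname{supp}t$, and $\mu$ is critical for $(j,t)$.*

The active margins of $(j,t)$, and its inactive margins indexed by $T$, are nonnegative at $\lambda'$. A margin that is not identically zero has no root in $J\setminus\{\mu\}$, so these margins are also nonnegative at $\mu$. By (2) and then (F1),

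$$w^{j,t}(\mu)=\beta_j(T;\mu)=w^0.$$

Hence $B_0\subseteq\operatorname{supp}t$.

Suppose that $\mu$ is not critical for $(j,t)$. Its active margins are then positive throughout $J$. Its inactive margins indexed by $S$ are nonnegative at $\mu$, because $w^0=\beta_j(S;\mu)$, so they are nonnegative throughout $J$. By (3), $t$ is the sign vector of $\beta_j(S;\lambda)=\mathbf W^*_{:j}$. This contradicts the choice of $j$ and proves the claim.

**Step 2: a reachable starting segment.** Let $\mathbf W^+$ be the output of the sweep at $\mu+\varepsilon$ in the fixed order. Its segment is reachable by the induction hypothesis.

For each $k\in A$, the margins of column $k$ of $\mathbf W^*$ have constant sign on $J$. Induction along the order, using (3) and (4), shows that $\mathbf W^+$ and $\mathbf W^*$ have the same signs in all these columns. By (4), $\mathbf W^+_{:j}=\beta_j(S;\mu+\varepsilon)$. Step 1 with $T=S$ now shows that $\mu$ is critical for the segment of $\mathbf W^+$, and that $B_0\subseteq\mathrm{pa}_{\mathbf W^+}(j)$.

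**Step 3: pivots that keep $\mu$ critical.** Call a stationary point $\mathbf U$ at $\lambda$ *good* if it agrees with $\mathbf W^*$ on $A$ and $\mathbf U_{:j}=\beta_j(T;\lambda)$ for some $T$ with $B_0\subseteq T\subseteq S$. By Step 1, a good point has $B_0\subseteq\mathrm{pa}_{\mathbf U}(j)$, and $\mu$ is critical for its segment. Every pivot of a good point at $\lambda$ therefore gives a neighbor of that segment.

By Step 2 and Lemma D.1, $\mathrm{Piv}_\lambda(\mathbf W^+;j,j)$ is good. Its segment is a neighbor of the segment of $\mathbf W^+$, and is thus reachable.

Now let $\mathbf U\ne\mathbf W^*$ be good. Its guided pivot is also good:

- If the first disagreement with $\mathbf W^*$ is at $j$, Lemma D.1 preserves the columns in $A$ and gives $B_0\subseteq\mathrm{pa}_{\mathbf U}(j)\subseteq T\subseteq S$.
- If the first disagreement is later, Lemma D.1 preserves agreement with $\mathbf W^*$ on $A\cup\{j\}$, and we may take $T=S$.

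Guided pivots end at $\mathbf W^*$ by Appendix D. Each starts from a good point, so each is a step to a neighbor. The segment of $\mathbf W^*$ is therefore reachable. ∎

## F Proofs for Section 6

*Proof of Theorem 6.1.* Lemma 2.4 shows that every output is valid. Theorems 4.2 and 5.1 show that nothing is missed, and the dictionary prevents repetition.

By Cramer's rule and Hadamard's inequality, every element of $\mathcal C\cup\{0,a\}$ is rational with denominator at most $2^L$, where $L$ is a computable polynomial bound in the input length. Distinct elements differ by at least $2^{-2L}$. We may therefore take $\varepsilon=2^{-2L-2}$ without computing $\mathcal C$.

Between outputs, the two algorithms perform at most $d^2$ and $4d^4$ pivots, respectively. Each pivot solves at most $d^2$ Lasso problems with data of polynomial length. A Lasso problem is a convex quadratic program, and such programs with rational data can be solved exactly in polynomial time [Kozlov et al., 1980]. Lines, margins and intervals require only linear algebra. Storing the dictionary as a trie makes the cost of a lookup polynomial in $d$. ∎

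*Proof of Proposition 6.2.* The gradient of the acyclicity term vanishes at an acyclic matrix. The derivative of the log-determinant term in $\mathbf W_{ij}$ is $[(\mathbf I-\mathbf W)^{-1}]_{ji}$. This is a sum over directed paths from $j$ to $i$, so it vanishes for $i\in\mathrm{nd}_{\mathbf W}(j)$. For these entries, GOLEM stationarity reads

$$\frac{nd\;c_{ij}(\mathbf W_{:j})}{\|\mathbf X-\mathbf{XW}\|_F^2}\in\lambda_1\,\partial|\mathbf W_{ij}|.$$

This is (2) with $S=\mathrm{nd}_{\mathbf W}(j)$ and the stated $\lambda$. ∎

*Proof of Proposition 6.3.* **Part 1.** Let $\lambda=1$, $\Sigma_{kk}=3-k/d$ and $\Sigma_{k,k+1}=\Sigma_{k+1,k}=1+4^{-k}$. Let all other entries be $1$. Subtracting the all-ones matrix leaves a strictly diagonally dominant matrix with positive diagonal, so $\Sigma\succ0$.

Condition (2) shows that $\beta_k(S)$ has support $\{k-1\}$ if $k-1\in S$. Otherwise its support is $\{k+1\}$ if $k+1\in S$, and empty if not. To check this, give the chosen parent $i$ the weight $(\Sigma_{ik}-1)/\Sigma_{ii}\le1/8$. All other residual correlations in $S$ then lie in $(0,1)$. For node $k+1$ in the first case, this uses $4^{-k}<4^{-(k-1)}/3$.

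Thus a stationary graph uses only consecutive pairs, and every in-degree is at most one. Every consecutive pair is joined, since otherwise $k+1$ would choose $k$. The graph is therefore the path oriented away from one root, and each of the $d$ roots gives a stationary point.

An edge joining $k$ and $k+1$ with tail $i$ lowers the objective by $4^{-2k}/(2\Sigma_{ii})$. The variances decrease, so root $d$ gives the unique global minimizer. A sweep that fits $k+1$ before $k$ creates the edge $k\to k+1$. Only the order $1,\dots,d$ returns root $d$.

**Part 2.** Given an undirected graph $H$ with adjacency matrix $\mathbf A$, take $\Sigma=3d\,\mathbf I+\mathbf A$ and $\lambda=1/2$. Let $B$ be the set of neighbors of $j$ in $S$, and let $w$ be supported in $B$ with $w_B=\Sigma_{BB}^{-1}\mathbf 1/2$.

The identity $3d\,w_B=\mathbf 1/2-\mathbf A_{BB}w_B$ gives $\|w\|_\infty\le1/(4d)$. Hence $\|w\|_1\le1/4$ and $w_B>0$. A non-neighbor $i$ has $|c_{ij}(w)|\le1/4$, so $\beta_j(S)=w$ by (2). Stationary points therefore correspond bijectively to acyclic orientations of $H$. Counting these is #P-complete [Linial, 1986].

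**Part 3.** A sweep order is a certificate, so the problem is in NP. We reduce from the NP-complete problem of deciding whether integers $a_1,\dots,a_m$ have a nonempty subset with sum zero. Put

$$M=1+\sum_t|a_t|,\qquad\alpha_t=a_t/M,\qquad D=2m+4,\qquad\eta=\frac1{MD^2},\qquad\lambda=1.$$

Use nodes $1,\dots,m$ and four more nodes $z,y,p,q$. The symmetric matrix $\Sigma$ has diagonal entries $D$. Its off-diagonal entries are zero except for

$$\Sigma_{zt}=2,\qquad\Sigma_{pt}=-\alpha_t,\qquad\Sigma_{qt}=\alpha_t,\qquad\Sigma_{yt}=-\eta\qquad(1\le t\le m),$$

$$\Sigma_{zy}=\Sigma_{zp}=\Sigma_{zq}=\Sigma_{yp}=\Sigma_{yq}=1.$$

It is strictly diagonally dominant, and hence positive definite.

The nodes $y,p,q$ have no off-diagonal covariance exceeding $1$ in absolute value, so they are sources in every stationary point. Thus $\mathrm{nd}_{\mathbf W}(z)=T\cup\{y,p,q\}$ for some $T\subseteq\{1,\dots,m\}$.

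Conversely, given $T$, first fit the numbered nodes outside $T$. Each takes $z$ as a parent, because $z$ is the only other node whose covariance with it exceeds $1$ in absolute value. Fitting $z$ next gives it the column $\beta_z(T\cup\{y,p,q\})$.

By (F1) and (2), the edge $y\to z$ therefore occurs in some stationary point exactly when $|c_{yz}(w)|>1$ for $w=\beta_z(T\cup\{p,q\})$ and some $T$.

Write $\alpha(T)=\sum_{t\in T}\alpha_t$. By the symmetry between $p$ and $q$, we may assume $\alpha(T)\ge0$. Then

$$w_q=0,\qquad w_p=\frac{\alpha(T)}{D^2-\sum_{t\in T}\alpha_t^2},\qquad w_t=\frac{1+\alpha_tw_p}{D}\quad(t\in T).$$

Indeed, these nonnegative values give $c_{tz}(w)=c_{pz}(w)=1$ and $c_{qz}(w)=1-Dw_p\in(0,1]$, which verifies (2). Finally,

$$c_{yz}(w)=1-w_p+\eta\sum_{t\in T}w_t.$$

If $\alpha(T)=0$, this equals $1+\eta|T|/D$. If $\alpha(T)>0$, then $\eta\le w_p<1$ and $\sum_tw_t<1$, so it lies in $(0,1)$. The edge occurs exactly when some nonempty subset has sum zero. ∎
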